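# Lock-Free Stochastic Gradient Descent for Networked Systems: Memoryless Countdowns Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

In asynchronous gossip SGD, a node wakes up after a random countdown and either takes a gradient step or averages the variables in its neighborhood. Real updates take time and overlap, and the usual remedy is to lock the nodes involved. We study the algorithm with no locks at all, so that updates read stale values and overwrite one another.

We show that its correctness is decided by the law of the countdown. With exponential countdowns, it converges to the true optimum on every connected network, for arbitrary averaging rates and unbounded random delays. For convex losses, all conflicts together cost only a factor given by the *average* contention. When communication is the bottleneck, this matches the worst-case error of the best locking schedule on every graph, and on a binary tree it is faster by a factor of order $N/\log^2N$. Conversely, for every other countdown law in a broad class and every delay, however small, there are bounded-degree networks on which the algorithm never approaches the optimum, and others on which consensus takes exponential time.

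## I. Introduction

Stochastic gradient descent (SGD) is increasingly run on networks with no server and no common clock. Each node keeps one copy of the model, improves it with its own data, and occasionally averages it with nearby copies. The averaging may involve one edge [2], [3] or a whole neighborhood, as in the algorithm of Zhang [1].

These analyses treat an averaging as one indivisible action. Zhang observes that nearby updates can conflict, and suggests locking [1, Sec. IV-C]. Lian et al. require atomic averaging and use a bipartite graph to avoid deadlock [3]. Even, Koloskova and Massoulié handle communication delays by making the communicating nodes unavailable to others [4].

Locking has two drawbacks. It needs a protocol of its own, and it allows only one averaging at a time through each node. But there is a good reason for it. An atomic averaging preserves the sum of the variables, and this is why the data of all nodes count equally. Overlapping overwrites do not preserve the sum.

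In this paper we determine when the locks can be removed. Our contributions are the following.

- With exponential countdowns, lock-free SGD reaches the true optimum on every network. It needs no damping, no per-neighbor buffers and no bound on the delays (Theorem 1). For smooth losses and low contention, it keeps the $1/\sqrt N$ speedup (Theorem 2).
- For convex losses, when communication is the bottleneck, no locking schedule improves on it by more than a constant factor, even one planned centrally (Theorem 3). Locking can be much slower (Section V).
- The exponential law is the only regular law for which the algorithm is correct. For any other, arbitrarily rare conflicts accumulate into a bias that is exponential in the size of the network (Theorem 4).
- In the slotted model of [1], the same contrast holds between two ways of breaking ties (Proposition 1).

Poisson clocks are usually regarded as a modeling convenience. Without locks, they are a condition for correctness.

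## II. Problem Description

There are $N\ge2$ nodes on a connected graph. Node $i$ has a loss $f_i:\mathbb R^d\to\mathbb R$ and can draw an unbiased stochastic (sub)gradient $g_i(y)$ at any point $y$. The goal is to minimize
$$F(\beta)=\frac1N\sum_{i=1}^N f_i(\beta).$$
We use one of two assumptions.

**Assumption 1 (convex losses).** Each $f_i$ is convex, and $\mathbb E\|g_i(y)\|^2\le G_i^2$ for all $y$, where $\frac1N\sum_iG_i^2\le G^2$. Every initial value $\beta_i^0$ is within distance $R$ of one minimizer $\beta^*$ of $F$.

**Assumption 2 (smooth losses).** Each $f_i$ has an $L$-Lipschitz gradient and need not be convex. For all $y$,
$$\mathbb E\|g_i(y)-\nabla f_i(y)\|^2\le\sigma^2,\qquad \frac1N\sum_i\|\nabla f_i(y)-\nabla F(y)\|^2\le\zeta^2.$$
All nodes start at one point $\beta^0$, with $F(\beta^0)-\inf F\le\Delta$.

For local variables $\beta=(\beta_1,\dots,\beta_N)$ with mean $\beta_{\rm av}$, we measure feasibility and overall error by
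$$DF(\beta)=\Big(\frac1N\sum_i\|\beta_i-\beta_{\rm av}\|^2\Big)^{1/2},\qquad \mathrm{Err}(\beta)=F(\beta_{\rm av})-F(\beta^*)+G\cdot DF(\beta).$$
Under Assumption 1, $f_i$ is $G_i$-Lipschitz. Hence $\mathrm{Err}(\beta)\ge\frac1N\sum_iF(\beta_i)-F(\beta^*)$.

**Remarks.** Earlier methods avoid locks by changing the update. Delayed randomized gossip [5] uses sum-preserving corrections, damped according to known delay bounds. In [6], a node keeps a buffer for each neighbor and writes only its own variable. The classical theory of asynchronous iterations [7] allows stale values, but the influence of each node then depends on the timing. Gossip that preserves the sum only in expectation is analyzed, without delays, in [8], [9].

On the negative side, non-Poisson timing is known to change the stationary law of a random walk [10], and adversarially changing graphs can make consensus exponentially slow [11]. We know of no earlier result that decides whether plain overwriting is correct on a fixed network.

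## III. Algorithm Design

### A. Problem Reformulation

Following [1], which builds on the random projection method of [12], we write consensus as many local constraints. Constraint $m$ says that the variables in a group $B_m$ of nodes are equal. In [1], $B_m$ consists of node $m$ and its neighbors. Theorems 1–3 allow any groups, including single edges.

Let $\Pi_m$ replace the variables in $B_m$ by their mean, and put $Q_m=I-\Pi_m$. Group $m$ is averaged at rate $r_m\ge0$. Let $\lambda=\lambda(r)$ be the second smallest eigenvalue of the $N\times N$ matrix $\sum_mr_mQ_m$. Then
$$\sum_mr_m\|Q_m\beta\|^2\ge\lambda N\,DF(\beta)^2.\tag{1}$$
We have $\lambda>0$ exactly when the groups of positive rate connect all nodes. Theorems 1 and 2 assume this.

### B. A Lock-Free Algorithm

An *update type* $o$ has a set $B_o$ and a rate $r_o$. There is one averaging type for each group. There is also one gradient type for each node $i$, with set $\{i\}$ and a common rate $q>0$.

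**Algorithm 1.** For each type $o$, independently:

1. Wait for an exponential countdown of rate $r_o$.
2. When it expires, restart it immediately, and carry out steps 3–5 concurrently.
3. Read a value $y_j$ from each node $j\in B_o$.
4. For an averaging, put $w=|B_o|^{-1}\sum_jy_j$. For a gradient step at $i$, put $w=y_i-\alpha g_i(y_i)$.
5. Broadcast $w$. Every node in $B_o$ overwrites its variable with $w$.

Node $i$ outputs its time average $\hat\beta_i=\frac1T\int_0^T\beta_i(t)\,dt$.

The reads of one update may happen at different times. Its writes happen at one time, as for a broadcast. An update that writes at time $t$ uses $y_j=\beta_j((t-\delta_j)-)$, and we call $\delta_j\ge0$ the *lag*. Lag vectors are independent across updates and independent of the data samples. Their law may depend on the type and is arbitrary, subject to finite means.

Independently displacing the points of a stationary Poisson process gives another one. We therefore take the following as the formal model. The write times of type $o$ form a Poisson process of rate $r_o$ on $(0,\infty)$, independently marked by lags and samples. Different types are independent, and $\beta_j(t)=\beta_j^0$ for $t\le0$.

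The **average contention** is
$$\tau=\frac1N\sum_or_o\sum_{j\in B_o}\mathbb E\delta_j .$$
It is the mean number of unfinished updates that have read a randomly chosen node.

### C. Theoretical Results

All proofs for this part are in the Appendix.

**Theorem 1 (Feasibility and optimality).** Under Assumption 1, for all $\alpha,T>0$,
$$\mathbb E\,\mathrm{Err}(\hat\beta)\le\frac{(1+2\tau)R^2}{2\alpha qT}+\alpha G^2\Big(\frac32+\frac{6q}\lambda\Big).$$
The best choice of $\alpha$ gives
$$\mathbb E\,\mathrm{Err}(\hat\beta)\le GR\sqrt{\frac{1+2\tau}{T}\Big(\frac3q+\frac{12}\lambda\Big)}.\tag{2}$$
For pure averaging ($\alpha=0$), with initial values in a ball of radius $R$, we have $\mathbb E\,DF(\hat\beta)^2\le3(1+2\tau)R^2/(\lambda T)$.

The bound is the one for instantaneous updates, with time rescaled by $1+2\tau$. It involves neither the largest delay nor the most congested node.

For the next theorem, let $\rho_j=\sum_{o:\,j\in B_o}r_o$ be the rate of writes at node $j$. Put $b=\max_m|B_m|$ and $\chi=1+q/\lambda$.

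**Theorem 2 (Smooth losses).** There are absolute constants $c,C>0$ with the following property. Suppose that Assumption 2 holds, that every lag at every node $j$ is at most $\epsilon/\rho_j$ with $\epsilon\le1/12$, and that $0<\alpha L\chi\le c$. Put
$$\sigma_*^2=\sigma^2+\zeta^2+b\epsilon(\sigma^2+\chi\zeta^2).$$
Then
$$\frac1{NT}\sum_i\int_0^T\mathbb E\|\nabla F(\beta_i(t))\|^2dt\le C\Big[\frac{\Delta}{\alpha qT}+\frac{\alpha L\sigma_*^2}{N}+\alpha^2L^2\chi(\sigma^2+\chi\zeta^2)\Big].$$

For large $T$ and a tuned stepsize, the leading term is $O\big(\sqrt{L\Delta\sigma_*^2/(NqT)}\big)$. Conflicts enter only as additional variance.

We next compare with locking. Suppose that averaging group $m$ takes time $h_m$. A *locking schedule* gives each averaging an interval of that length in $[0,T]$, so that intersecting groups have nonoverlapping intervals. Each averaging acts as the exact projection $\Pi_m$ at one instant of its interval. The schedule may be random and centrally planned, but it is independent of the losses and of the gradient steps. Gradient steps occur at Poisson rate $q$ per node, have no lag, and are never blocked. The output is again $\hat\beta$.

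**Theorem 3 (Locks do not help).** Fix a locking schedule. Let $r_mT$ be its expected number of averagings of group $m$, and put $\lambda=\lambda(r)$.

(a) For every constant stepsize, there is an instance satisfying Assumption 1 on which the schedule has
$$\mathbb E\,\mathrm{Err}(\hat\beta)\ge\frac{GR}{2\sqrt{1+\lambda T}}.$$

(b) Run Algorithm 1 with the same rates, averaging lags at most $h_m$, and no gradient lag. If $q\ge\lambda>0$, it achieves $\mathbb E\,\mathrm{Err}(\hat\beta)\le7GR/\sqrt{\lambda T}$ on every such instance.

Finally, we change the countdown. Call a law $\nu$ on $(0,\infty)$ *regular* if it has a density, has mean one, and has bounded mean residual life:
$$\sup_{a:\,\mathbb P(X>a)>0}\mathbb E[X-a\mid X>a]<\infty,\qquad X\sim\nu .$$
Uniform, gamma and shifted exponential laws of mean one are regular.

In the *$(\nu,\delta)$-algorithm*, the groups are closed neighborhoods. The averaging writes of node $m$ form a stationary renewal process with gaps distributed as $X/r_m$, and all averaging lags equal $\delta$. Gradient steps have Poisson rate one and no lag. All clocks are independent. A node with $r_m=0$ takes part in averagings but does not start any, like the passive nodes of [3].

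**Theorem 4 (Every other countdown fails).** Let $\nu$ be regular and not exponential, and let $\delta>0$. There are $s\in(0,1]$, $c>0$, and two sequences of connected bounded-degree graphs with $N\to\infty$, rates $r_m\in\{0,s,1\}$ and $\lambda\ge c/N^2$, on which the $(\nu,\delta)$-algorithm behaves as follows.

(a) On the first sequence there are convex, 1-smooth losses on $\mathbb R$, with exact gradients and $G=R=1$, such that
$$\mathbb E\,\mathrm{Err}(\hat\beta)\ge1/40\qquad\text{for every }T>0\text{ and every }\alpha\in[0,1].$$

(b) On the second sequence, pure averaging from suitable values in $\{0,1\}$ has $\mathbb E\,DF(\hat\beta)\ge1/5$ for all $T\le e^{cN}$.

Moreover, as $\delta\to0$ the graphs can be chosen so that $\tau=O(\delta)$ and the fraction of averagings that conflict with another averaging tends to zero.

**Remarks.** (a) On the same graphs, with the same rates and lags, exponential countdowns give error $O(N/\sqrt T)$ by Theorem 1.

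(b) Both outcomes can be understood by tracing a value backward through the updates that produced it. With Poisson clocks, a lag only pauses this trace and does not change where it goes next. With other clocks, the trace acquires a slight preference for one direction, and a long network amplifies that preference.

## IV. Discussions of Practical Implementations

### A. Node Selection

Zhang suggests tuning the countdown parameters node by node, and bounds convergence through the linear regularity constant [1]. Without locks, these two matters are directly related. Let $\eta$ be the largest constant such that, in every dimension $d$,
$$\eta\sum_i\|\beta_i-\beta_{\rm av}\|^2\le\max_m\|Q_m\beta\|^2\quad\text{for all }\beta .$$

**Lemma 1.** Consider neighborhood averaging on a graph of maximum degree $k$ and diameter $D$, with averaging lags at most $h$ and no gradient lag. There are rates with $\tau\le1$ and
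$$\lambda=\frac{N\eta}{(k+1)h}\ge\frac1{(k+1)hD^2}.$$

*Proof.* We use the duality behind fastest mixing processes [13]. Let $p$ range over probability vectors. Let $\Sigma$ range over positive semidefinite matrices with trace one and $\Sigma\mathbf 1=0$. These are the Gram matrices of centered configurations of unit norm, so the minimax theorem gives
$$\max_p\lambda(p)=\min_\Sigma\max_m\operatorname{tr}(Q_m\Sigma)=\eta .$$
For an optimal $p$, take $r=Np/((k+1)h)$. Then $\tau\le1$.

For the inequality, put $\mu=\max_m\|Q_m\beta\|^2$. Adjacent nodes satisfy $\|\beta_i-\beta_j\|^2\le2\mu$. Therefore
$$\sum_i\|\beta_i-\beta_{\rm av}\|^2=\frac1{2N}\sum_{i,j}\|\beta_i-\beta_j\|^2\le ND^2\mu.\qquad\blacksquare$$

### B. Communication Overhead

In Theorem 3(b), Algorithm 1 performs as many averagings on average as the locking schedule, and it sends no lock messages. The rates in Lemma 1 may keep many messages in flight at a few nodes. They are therefore suited to networks limited by latency rather than by bandwidth.

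### C. Update Conflict in Slotted Time

The countdowns in [1] are geometric. Suppose that in each slot, type $o$ starts independently with probability $p_o<1$. It reads at the beginning of the slot and writes at the end. A node may then receive several values at once.

**Proposition 1.**

(a) Put $r_o=-\ln(1-p_o)$. In each slot, let type $o$ draw an exponential variable $E_o$ of rate $r_o$ and start if $E_o<1$. Let each node keep the received value with the smallest $E_o$. Then Theorem 1 holds for the average over $T$ slots, with $\tau=\frac1N\sum_j\rho_j$.

(b) Suppose instead that each node keeps a uniformly random received value, or the mean of the received values. Then for every $p\in(0,1)$, the conclusion of Theorem 4(b) holds on bounded-degree graphs with averaging probabilities in $\{0,s,p\}$, for some $s>0$.

## V. Examples

We give three calculations in place of simulations. In the first two, every averaging takes time $h$, and $q$ is at least the value of $\lambda$ under consideration.

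### A. Binary Tree

On a complete binary tree, take the vector equal to $1$ on the left subtree, $-1$ on the right subtree, and $0$ at the root. Only groups containing the root contribute to (1), each by at most $2r_m$. Under locking, their total rate is at most $1/h$. Hence $\lambda\le2/(h(N-1))$.

For $\varepsilon\le1/4$, every locking schedule thus needs time $\Omega(hN/\varepsilon^2)$ to guarantee error $\varepsilon GR$. By Lemma 1 and (2), Algorithm 1 needs only $O(h\log^2N/\varepsilon^2)$.

### B. A Regular Graph with Identical Nodes

Arrange $N=a^2$ nodes in a square, and join nodes in the same row or column. The degree is $k=2(a-1)$. Any two closed neighborhoods intersect, so locking forces $\sum_mr_m\le1/h$. Since $\operatorname{tr}Q_m=k$,
$$\lambda\le\frac{k}{h(N-1)}=\frac2{h(a+1)}.$$

Without locks, take $r_m=1/((k+1)h)$, so that contention is at most one at every node. The neighborhood averaging matrix $A$ has nontrivial eigenvalues $(a-1)/(2a-1)$ and $-1/(2a-1)$. Since $\sum_mQ_m=(k+1)(I-A^2)$, we get $\lambda\ge3/(4h)$. The gain is of order $\sqrt N$.

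### C. When to Restart the Countdown

Suppose that a node restarts its exponential countdown only after finishing its update. Its gaps are then shifted exponentials, which are regular but not exponential, so Theorem 4 applies to their law. This is the reason for the order in step 2 of Algorithm 1.

## VI. Conclusion

Among regular countdown laws, the exponential law is exactly the one that makes lock-free neighborhood averaging correct on every network. With it, overwriting matches every locking schedule in the sense of Theorem 3, and can be much faster.

The positive results assume that the writes of one update are simultaneous. The counterexamples use two positive speeds and passive nodes, and their constants depend on $\nu$ and $\delta$. Staggered writes, and counterexamples with identical nodes, remain open.

## Appendix

Unmarked time integrals in Appendices B–D are over $[0,T]$. Inside such an integral, $y_j$ means $\beta_j(t-\delta_j)$, where the lag vector of the relevant type is drawn independently of the trajectory. Under either assumption, $\sup_{t\le T}\|\beta(t)\|$ has a finite second moment, because gradients grow at most linearly and the number of writes is Poisson. This justifies the expectations below.

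### A. A Conservation Law

The sum of the variables is not conserved. We correct it by a history term of Lyapunov–Krasovskii type. For a continuous function $\varphi$ of at most quadratic growth, put
$$\Phi_t[\varphi]=\sum_j\varphi(\beta_j(t))+\sum_or_o\sum_{j\in B_o}\mathbb E_\delta\int_{t-\delta_j}^t\varphi(\beta_j(u))\,du .$$
This is integration of $\varphi$ against a positive measure of constant mass $Z=N(1+\tau)$.

**Lemma 2.** The process
$$\Phi_t[\varphi]-\int_0^t\sum_or_o\,\mathbb E_{\delta,g}\sum_{j\in B_o}\big[\varphi(w)-\varphi(y_j)\big]\,du\tag{3}$$
is a martingale. Here $w$ is the value that type $o$ computes from $y$.

*Proof.* The history term is absolutely continuous, with derivative
$$\sum_or_o\sum_{j\in B_o}\big[\varphi(\beta_j(t))-\mathbb E_\delta\varphi(y_j)\big].$$
At a write of type $o$, the first term of $\Phi_t$ jumps by $\sum_{j\in B_o}[\varphi(w)-\varphi(\beta_j(t-))]$. The writes form a marked Poisson process, so the compensator of these jumps has density
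$$\sum_or_o\sum_{j\in B_o}\big[\mathbb E_{\delta,g}\varphi(w)-\varphi(\beta_j(t))\big].$$
Adding the two expressions cancels the current values. ∎

### B. Proof of Theorem 1

Take $\varphi=\|\cdot-\beta^*\|^2$. For an averaging, the inner sum in (3) equals $-\|Q_my\|^2$. For a gradient step, its mean is at most $-2\alpha(f_i(y_i)-f_i(\beta^*))+\alpha^2G_i^2$. Hence
$$\begin{aligned}\mathbb E\Phi_T[\varphi]+\sum_mr_m\,\mathbb E\!\int\!\|Q_my\|^2&+2\alpha q\sum_i\mathbb E\!\int\!\big(f_i(y_i)-f_i(\beta^*)\big)\\&\le N(1+\tau)R^2+\alpha^2qNG^2T.\end{aligned}\tag{4}$$

We remove the lags by averaging over time. For each type, use one draw of the lags for all $t$, and let $\hat y_j=\frac1T\int y_j$. Then
$$e_j:=\hat\beta_j-\hat y_j=\frac1T\int_{(T-\delta_j)^+}^T(\beta_j(u)-\beta_j^0)\,du .$$
By Cauchy–Schwarz, $T\|e_j\|^2\le2\int_{T-\delta_j}^T\varphi(\beta_j(u))\,du+2\delta_jR^2$. Summing,
$$\frac T2\sum_or_o\sum_{j\in B_o}\mathbb E\|e_j\|^2\le\mathbb E\Phi_T[\varphi]+N\tau R^2.\tag{5}$$

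Jensen's and Young's inequalities give
$$\frac1T\int\|Q_my\|^2\ge\|Q_m\hat y\|^2\ge\frac13\|Q_m\hat\beta\|^2-\frac12\sum_{j\in B_m}\|e_j\|^2$$
and
$$\frac{2\alpha}T\int f_i(y_i)\ge2\alpha f_i(\hat\beta_i)-2\alpha G_i\|e_i\|\ge2\alpha f_i(\hat\beta_i)-2\alpha^2G_i^2-\frac12\|e_i\|^2 .$$
Insert these in (4) and apply (5). The term $\mathbb E\Phi_T[\varphi]$ cancels. Write $DF=DF(\hat\beta)$, and use (1) together with $\frac1N\sum_if_i(\hat\beta_i)\ge F(\hat\beta_{\rm av})-G\cdot DF$. We obtain
$$\frac\lambda3\,\mathbb E\,DF^2+2\alpha q\,\mathbb E\big[\mathrm{Err}(\hat\beta)-2G\cdot DF\big]\le\frac{(1+2\tau)R^2}T+3\alpha^2qG^2 .$$

For $\alpha=0$, the point $\beta^*$ is arbitrary, and this is the claim on pure averaging. For $\alpha>0$, use
$$4\alpha qG\cdot DF-\tfrac\lambda3DF^2\le12\alpha^2q^2G^2/\lambda$$
and divide by $2\alpha q$. ∎

### C. Proof of Theorem 2

Here $C$ denotes an absolute constant that may change from line to line. Put $z_t=\Phi_t[\mathrm{id}]/Z$, and note that $N\le Z\le2N$. By Lemma 2, $z$ has drift $-\frac{\alpha q}Z\sum_i\mathbb E_\delta\nabla f_i(y_i)$. At a write, $Zz$ jumps by $\sum_{j\in B_o}(y_j-\beta_j(t-))$, with the extra term $-\alpha g_i$ for a gradient step.

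Let $J_j$ be the expected sum of the squared jumps of $\beta_j$ on $(0,T]$, and let $J=\sum_jJ_j$. Define
$$\mathcal D=\sum_mr_m\mathbb E\!\int\!\|Q_my\|^2,\qquad S=\alpha^2q\sum_i\mathbb E\!\int\!\|g_i(y_i)\|^2,\qquad P=\sum_or_o\sum_{j\in B_o}\mathbb E\!\int\!\|y_j-\beta_j\|^2 .$$

*Step 1: the lags.* Fix $u\le\epsilon/\rho_j$. Let $\xi_l$ be the jumps of $\beta_j$ at its writes in $(t-u,t]$, and let $n_l$ count the later writes in that window. Since $\sum_l2^{-n_l-1}\le1$,
$$\|\beta_j(t)-\beta_j(t-u)\|^2\le\sum_l2^{n_l+1}\|\xi_l\|^2 .$$
The number $n_l$ is at most the number of writes within time $u$ after jump $l$. That number is Poisson with mean at most $\epsilon$ and is independent of $\xi_l$. As $2e^\epsilon\le3$,
$$\mathbb E\int\|\beta_j(t)-\beta_j(t-u)\|^2dt\le3uJ_j .\tag{6}$$
Thus $P\le3\epsilon J$. Splitting each jump as $(w-y_j)+(y_j-\beta_j)$ gives $J\le2(\mathcal D+S)+2P$. With $\mathcal Y=\mathcal D+S$, it follows that
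$$J\le4\mathcal Y,\qquad P\le12\epsilon\mathcal Y.\tag{7}$$

*Step 2: disagreement.* By (1) and (7),
$$\mathbb E\int\sum_j\|\beta_j-\beta_{\rm av}\|^2\le2(\mathcal D+P)/\lambda\le4\mathcal Y/\lambda .$$
Testing (1) on the indicator of node $j$ shows that $\rho_j\ge\lambda/2$. So the right side of (6) is at most $J_j/\lambda$.

Since $z_t$ is the mean of the measure $\Phi_t$, we have $\Phi_t[\|\cdot-z_t\|^2]\le\Phi_t[\|\cdot-\beta_{\rm av}(t)\|^2]$. The history of each node has mass at most $\epsilon$. Combining these facts with (6),
$$W:=\sum_i\mathbb E\int\big(\|\beta_i-z\|^2+\|y_i-z\|^2\big)\le C\mathcal Y/\lambda,\tag{8}$$
where $y_i$ uses the gradient lag.

*Step 3: energy.* Put $\Gamma=\mathbb E\int\|\nabla F(z)\|^2$ and
$$\mathcal A=\sum_i\mathbb E\int\|\nabla f_i(z)\|^2\le N(\zeta^2T+\Gamma).$$
The quantity $\Phi_t[\|\cdot\|^2]-Z\|z_t\|^2$ is nonnegative and starts at zero. Apply Lemma 2 to it, and discard the nonpositive contribution of the squared jumps of $z$. This gives
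$$\mathcal D\le S-2\alpha q\sum_i\mathbb E\!\int\!\langle\nabla f_i(y_i),y_i-z\rangle\le S+2\alpha q\sqrt{\mathcal AW}+2\alpha qLW .$$
We also have
$$S\le\alpha^2q\,(N\sigma^2T+2\mathcal A+2L^2W).\tag{9}$$
By (8) and Young's inequality, $2\alpha q\sqrt{\mathcal AW}\le\mathcal Y/4+C\alpha^2q^2\mathcal A/\lambda$. The other terms containing $W$ total at most $\mathcal Y/4$ when $c$ is small. Therefore
$$\mathcal Y\le C\alpha^2qN\big[(\sigma^2+\chi\zeta^2)T+\chi\Gamma\big].\tag{10}$$

*Step 4: descent.* The expected sum of the squared jumps of $z$ is at most $2(bP+S)/Z^2$. Smoothness gives
$$-\Delta\le\mathbb EF(z_T)-F(z_0)\le-\frac{\alpha qN}{2Z}\Gamma+\frac{\alpha qL^2}{2Z}W+\frac{L(bP+S)}{Z^2}.$$
Hence
$$\Gamma\le\frac{4\Delta}{\alpha q}+\frac{L^2W}N+\frac{2L(bP+S)}{\alpha qN^2}.$$
Substitute (7)–(10). Since $b\le N$, the coefficient of $\Gamma$ on the right is at most $C(\alpha L\chi+\alpha^2L^2\chi^2)\le\frac12$. So $\Gamma/T$ satisfies the stated bound. The left side of the theorem is at most $2\Gamma/T+2L^2W/(NT)$, and (8) and (10) bound the last term in the same way. ∎

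### D. Proof of Theorem 3

(a) Take $d=1$, exact gradients and zero initial values. We use two instances.

First let $f_i(\beta)=\gamma|\beta-R|$ for all $i$, where $\gamma=\min\{G,R/(\alpha qT)\}$. Projections preserve the mean, so $\mathbb E\hat\beta_{\rm av}\le\alpha q\gamma T/2\le R/2$. The expected error is at least $\gamma R/2$. If $\gamma=G$, we are done. Otherwise this error is at least $R^2/(2\alpha qT)$.

For the second instance, use the inner product $\langle x,x'\rangle=\frac1N\sum_ix_ix_i'$. Let $u\perp\mathbf 1$ be a unit eigenvector for $\lambda$, and put $f_i(\beta)=-Gu_i\beta$. Then $F\equiv0$. Given the schedule, the conditional mean $x(t)$ of $\beta(t)$ satisfies $x'=au$ between projections, where $a=\alpha qG$. Let $x_l$ be its value just before the $l$-th projection, which uses group $m_l$. Then
$$\langle u,x(T)\rangle+\sum_l\langle Q_{m_l}u,Q_{m_l}x_l\rangle=aT,\qquad \|x(T)\|^2+\sum_l\|Q_{m_l}x_l\|^2=2aT\langle u,\hat x\rangle,$$
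where $\hat x=\frac1T\int x$. Cauchy–Schwarz yields
$$\langle u,\hat x\rangle\ge\frac{aT}{2\big(1+\sum_l\|Q_{m_l}u\|^2\big)} .$$
The sum in the denominator has mean $\lambda T$, and $DF(\hat\beta)\ge\langle u,\hat\beta\rangle$. By Jensen's inequality, the expected error is at least $\alpha qTG^2/(2(1+\lambda T))$. The larger of the two errors is at least their geometric mean, which is the stated bound.

(b) Locking implies $\sum_{m:\,j\in B_m}r_mh_m\le1$ for every $j$. So $\tau\le1$, and (2) is at most $GR\sqrt{45/(\lambda T)}$. ∎

### E. Proof of Theorem 4

Write $\bar\nu(t)=\mathbb P(X>t)$ and $H(t)=\int_t^\infty\bar\nu$. For a renewal process with gaps $X$ and a point at $0$, let $Y_u$ be the wait from time $u$ to the next point. Put $\Psi_u(t)=\mathbb P(Y_u>t)$. Unmarked integrals are now over $[0,\infty)$.

We use two standard facts. A stationary renewal process has the same law as its time reversal. Also, if the gaps have a density and mean one, then $Y_u$ converges in total variation, as $u\to\infty$, to the *stationary wait*, which has density $\bar\nu$ [14, Ch. VII]. By Markov's inequality, this convergence is uniform over delayed renewal processes whose first gaps have uniformly bounded means.

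**Lemma 3.** Let $D_n(\delta)=n\int\Psi_\delta H^{n-1}-\int\Psi_\delta$. If $\nu$ is regular and not exponential, then for every $\delta>0$ there is $n\ge2$ with $D_n(\delta)\ne0$. A single $n$ works for all sufficiently small $\delta$.

*Proof.* Suppose that $D_n(\delta)=0$ for all $n\ge1$, and put $m=\int\Psi_\delta$. Since $n\int\bar\nu H^{n-1}=1$, the finite signed measure $(\Psi_\delta-m\bar\nu)\,dt$ annihilates every polynomial in $H$. It is carried by the interval where $\bar\nu>0$, and $H$ is continuous and strictly decreasing there. By the Weierstrass theorem, $\Psi_\delta=m\bar\nu$. Letting $t\downarrow0$ gives $m=1$.

Thus $Y_\delta$ has law $\nu$, and the process seen from time $\delta$ has the same law as the process seen from time $0$. It follows that $Y_{j\delta}$ has law $\nu$ for every $j$. Letting $j\to\infty$ gives $\bar\nu=H$. So $H'=-H$ and $\nu$ is exponential, a contradiction. As $D_1=0$ always, the resulting $n$ is at least $2$.

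For the last claim, put $\psi(x)=\int_0^x(nH^{n-1}-1)$. This function is $C^1$ and Lipschitz, with $\mathbb E\psi(X)=0$ and $D_n(\delta)=\mathbb E\psi(Y_\delta)$. Conditioning on the first gap,
$$D_n(\delta)=\mathbb E\psi\big((X-\delta)^+\big)+\int_0^\delta D_n(\delta-u)\,\nu(du).$$
The first term is $-\delta\,\mathbb E\psi'(X)+o(\delta)$. Taking suprema over $[0,\delta]$ shows that $D_n(\delta)=O(\delta)$, and then the second term is $o(\delta)$. Hence
$$D_n(\delta)=\delta\big(1-n\,\mathbb E[H(X)^{n-1}]\big)+o(\delta).$$
If this coefficient vanished for all $n$, then $H(X)$ would be uniform on $[0,1]$. That again gives $\bar\nu=H$. ∎

Fix such an $n$. Constants below may depend on $\nu$ and $\delta$, but not on $N$, $T$ or $\alpha$.

*Step 1: the network.* Take layers $0,\dots,M$, with $M$ even. Each even layer has one *slow hub* of rate $s$. Each odd layer has $n$ *fast hubs* of rate $1$. All other nodes have rate $0$. Hubs are joined through nodes called *junctions*:

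- Between a slow layer and the next layer, one junction is adjacent to all $n+1$ hubs.
- Between a fast layer and the next layer there are $n$ junctions. Each is adjacent to the slow hub and to a different fast hub.

Attach leaves until every hub has a closed neighborhood of size $K\ge2(n+1)$. We choose $s$ and then $K$ below, independently of $M$. Then the degrees are bounded and $N=\Theta(M)$.

Every edge lies in a group of rate at least $s$, so Cauchy–Schwarz along shortest paths gives $\lambda\ge c/N^2$. Each node is in at most $n+1$ active groups, and each active group meets at most $2n$ others. Hence $\tau\le(n+1)\delta$. An averaging conflicts with another averaging with probability at most $4n\delta+2\,\mathbb P(X\le\delta)$. With Lemma 3, this proves the last sentence of the theorem.

*Step 2: the backward walk.* We use the usual duality between averaging and random walks [15]. Extend the clocks to all real times, and run a walk backward from node $i$ at time $t$. The walk stays at a node until it meets an averaging write to that node. We say that the writing hub *catches* it. The walk then skips time $\delta$ and lands at a uniformly random node of that hub's group.

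By induction over writes, when $\alpha=0$ the value $\beta_i(t)$ is the conditional mean, given the clocks, of the initial value found when the walk reaches a time $\le0$. From now on, time means the reversed time of the walk.

*Step 3: trials.* A *trial* begins when a hub, called its *owner*, catches the walk. Whenever the walk lands on the owner or one of its leaves, the owner catches it again. Eventually it lands on a uniformly random junction of the owner. The next catch there ends the trial and begins another. Let $\ell_k$ be the layer of the owner of trial $k$.

Condition on the past at the start of a trial. The clocks of the other hubs are independent delayed renewal processes. By regularity, their first gaps have uniformly bounded means.

The time needed to land on a junction depends only on the owner's clock and on the walk's choices. It tends to infinity in probability as $K\to\infty$. At that landing, the owner last wrote the walk's value exactly $\delta$ earlier. By the renewal property, the owner's wait has survival function $\Psi_\delta(t)$ if it is fast and $\Psi_{s\delta}(st)$ if it is slow, independently of the landing time. The waits of the other hubs at the junction converge in total variation to independent stationary waits.

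Consequently, as $K\to\infty$, the conditional probabilities of moving up or down from an interior layer converge, uniformly in the past and in $M$. For a fast owner the limits are
$$u_1=\frac12\int s\bar\nu(st)\Psi_\delta(t)\,dt,\qquad d_1=\frac12\int s\bar\nu(st)\Psi_\delta(t)H(t)^{n-1}dt .$$
For a slow owner they are
$$u_0=\frac1{n+1}\int\Psi_{s\delta}(st)\,n\bar\nu(t)H(t)^{n-1}dt,\qquad d_0=\frac n{n+1}\int\Psi_{s\delta}(st)\bar\nu(t)\,dt .$$

As $s\to0$, both $\bar\nu(st)$ and $\Psi_{s\delta}(st)\ge\bar\nu(s\delta+st)$ tend to $1$. Dominated convergence and Lemma 3 give
$$\frac{u_0u_1}{d_0d_1}\longrightarrow\frac{\int\Psi_\delta}{n\int\Psi_\delta H^{n-1}}\ne1 .$$
Fix $s>0$ for which the four limits are positive and the ratio differs from $1$. Reversing the numbering of the layers if necessary, assume that $u_0u_1<d_0d_1$.

*Step 4: drift.* Put $\phi_a(z)=(u_az+d_a/z)/(u_a+d_a)$ for $a=0,1$. At $z=1$, the product $\phi_0\phi_1$ equals $1$, and its derivative is
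$$\frac{2(u_0u_1-d_0d_1)}{(u_0+d_0)(u_1+d_1)}<0.$$
So we can choose $z>1$ and $\omega$ with $\phi_1(z)<\omega<1/\phi_0(z)$. Define $V(\ell)=z^\ell$ for even $\ell$ and $V(\ell)=\omega z^\ell$ for odd $\ell$.

Under the limiting probabilities, the mean of $V$ contracts by a fixed factor in each interior trial. Also, $V$ is strictly increasing. Indeed, one nonpositive increment would force all later increments to be negative, by the contraction, whereas $V\to\infty$.

At layer $M$ the walk cannot move up, and its limiting probability of moving down is at least $d_0$. So $V$ contracts there too. At layer $0$, the next value of $V$ is at most $V(1)$. Fixing $K$ large, we obtain $\kappa>0$ such that
$$\mathbb E[V(\ell_{k+1})\mid\text{past}]\le(1-\kappa)V(\ell_k)+C.\tag{11}$$

*Step 5: proof of (a).* Assign each node to the lowest layer whose groups contain it. Put $c_i=1$ in layers $\ge M/2$ and $c_i=0$ elsewhere. Let $f_i(\beta)=\frac12(\beta-c_i)^2$ for $|\beta-c_i|\le1$, continued with slopes $\pm1$. Start all nodes at $0$. The minimizer is the mean of the $c_i$, which tends to $\frac12$ as $M\to\infty$.

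The iterates stay in $[0,1]$, and a gradient step is $\beta_i\leftarrow(1-\alpha)\beta_i+\alpha c_i$. In the backward walk, this means that while the walk sits at a node $j$ it is killed at rate $\alpha$ and reports $c_j$. Thus $\mathbb E\beta_i(t)$ is at most the probability that the walk, run forever, is killed at a node with $c_j=1$. This probability is zero if $\alpha=0$, so assume $\alpha>0$.

Given the past, a trial kills a living walk with probability between $c\alpha$ and $C\alpha$. For the upper bound, a trial has at most $K$ landings on average, and each wait is at most the owner's wait, which has bounded mean. For the lower bound, the first landing avoids the junctions with probability at least $\frac12$. It is then followed by a positive wait whose law depends only on the owner's speed.

Start in a layer $\le M/4$. Let $a_k$ be the probability of being alive at the start of trial $k$, and let $v_k=\mathbb E[V(\ell_k);\text{ alive}]$. The walk is killed at most once, so $c\alpha\sum_ka_k\le1$. By (11), $v_{k+1}\le(1-\kappa)v_k+Ca_k$. Therefore
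$$\alpha\sum_kv_k\le C(v_0+1)\le Cz^{M/4}.$$
A kill at a node with $c_j=1$ occurs in a trial with $\ell_k\ge M/2$. Hence, for all $t$ and $\alpha$,
$$\mathbb E\beta_i(t)\le C\alpha\sum_kv_k\,z^{-M/2}\le Cz^{-M/4}.$$
This applies to a fraction $\frac14-o(1)$ of the nodes. On $[0,1]$ we have $F(\beta)-F(\beta^*)=\frac12(\beta-\beta^*)^2$. By Jensen's inequality, $\mathbb E\,\mathrm{Err}(\hat\beta)\ge\frac1{32}-o(1)$, uniformly in $T$ and $\alpha$.

*Step 6: proof of (b).* Take two copies of the network, and identify a leaf of the top hub of one with a leaf of the top hub of the other. Start the first copy at $0$ and all remaining nodes at $1$.

A walk cannot leave its copy before some trial has $\ell_k=M$, and until then it behaves as in a single copy. Start it in a layer $\le M/4$. In a single copy, (11) gives $\mathbb EV(\ell_k)\le Cz^{M/4}$ for all $k$. Every trial lasts at least $\delta$. So the probability of leaving by time $t$ is at most $C(1+t/\delta)z^{-3M/4}$.

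For $t\le e^{cN}$ with $c$ small, this is $o(1)$. Thus a fraction $\frac18-o(1)$ of the nodes have $\mathbb E\hat\beta_i=o(1)$, and an equal fraction have $\mathbb E\hat\beta_i=1-o(1)$. By convexity, $\mathbb E\,DF(\hat\beta)\ge DF(\mathbb E\hat\beta)\ge\frac14-o(1)$. ∎

### F. Proof of Proposition 1

(a) Put $\mu_j=\rho_j/(1-e^{-\rho_j})\le1+\rho_j$. In one slot, node $j\in B_o$ keeps the value of type $o$ with probability $r_o/\mu_j$. Therefore
$$\sum_j\mu_j\,\mathbb E\big[\varphi(\beta_j^+)-\varphi(\beta_j)\mid\beta\big]=\sum_or_o\,\mathbb E_g\sum_{j\in B_o}\big[\varphi(w)-\varphi(\beta_j)\big].$$
This is the identity of Lemma 2 with $y=\beta$ and total mass at most $N(1+\tau)$. Appendix B applies with sums in place of integrals and with $e_j=0$.

(b) The two rules give the same expected iterates, so consider the random rule. Use the network of Appendix E with $n=2$ and $K=6$. Fast hubs start with probability $p$ and slow hubs with probability $s$. Slots are independent, so the layers of successive trials form a Markov chain, and each trial lasts at least one slot.

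Put $\theta=1-p$. At a junction with one slow hub and $a$ fast hubs, the slow hub catches the walk with probability
$$\frac{s\,\mathbb E\big[1/(1+\mathrm{Bin}(a,p))\big]}{1-(1-s)\theta^a}=\frac{s\,(1-\theta^{a+1})}{(a+1)\,p\,\big(1-(1-s)\theta^a\big)} .$$
The ratio $u_1/d_1$ is the value for $a=1$ divided by the value for $a=2$. Also $u_0/d_0\to\frac12$ as $s\to0$. Hence
$$\frac{u_0u_1}{d_0d_1}\longrightarrow\frac{3(1+\theta)^2}{4(1+\theta+\theta^2)}=1-\frac{p^2}{4(1+\theta+\theta^2)}<1 .$$
For a small fixed $s$, Steps 4 and 6 of Appendix E complete the proof. ∎
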